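# A Short Regret Analysis for the Personalized Federated $\mathcal X$-armed Bandit

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this work, we give a short proof of the main theorem of Li, Song and Honorio on the regret and communication cost of their `PF-PNE` algorithm. The key observation is that a node which is near-optimal on average over the clients is near-optimal for at least half of them. As a result, one counting argument handles both collaborative and individual exploration, and the first of the two terms in the original regret bound is unnecessary. We also prove that every local optimum survives elimination with high probability, which the original analysis presumes. An example shows how the ambiguously stated transition depth must be rounded.

## 1 Introduction

In a federated bandit problem, several clients learn from their own rewards and exchange only occasional summaries with a server. In the $\mathcal X$-armed version, the arms form a general domain that is searched through a hierarchical partition (Bubeck et al., 2011). Li, Song, Honorio and Lin (2024) studied how to optimize the average of the clients' objectives. Li, Song and Honorio (2024), henceforth LSH, turned to the personalized problem, where each client is judged on its own objective. Their main result (Theorem 3.1 of the arXiv version) bounds the expected regret of `PF-PNE`, with $M$ clients and horizon $T$, by

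$$
\widetilde{\mathcal O}\Big((MT)^{\frac{\overline d+1}{\overline d+2}}+M\,T^{\frac{d_{\max}+1}{d_{\max}+2}}\Big), \tag{1}
$$

using $\mathcal O(M\min\{\log\frac1\Delta,\log MT\})$ communication rounds. Here $\overline d$ is the near-optimality dimension of the average objective, $d_{\max}$ is the largest local dimension, and $\Delta$ bounds the difference between the global and local optimal values.

The argument of LSH is the only earlier proof of (1) that we know of. Arabzadeh et al. (2024) also study personalization, but with a different algorithm and a different regret. These analyses, and ours, follow the usual pattern for successive elimination (Even-Dar et al., 2006; see Feng et al., 2021, for Lipschitz bandits). We also use the standard cut-off summation over scales (Kleinberg et al., 2008; Bubeck et al., 2011), and we take from LSH the comparison between the average local gap and the global gap. Covering a known bias by a confidence width is familiar from multitask bandits (Wang et al., 2021). Table 1 compares our proof with that of LSH.

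**Table 1.** The two analyses of `PF-PNE`.

| Analysis | Dimensions used | Elimination lemmas | Regret sums to estimate | Rate |
|---|---|---|---|---|
| LSH | $\overline d,\ d_{\max}$ | two | three, in each of two cases | (1) |
| This work | $d_{\max}$ | one | one | second term of (1) |

Our contributions are the following.

- **One count for all pulls.** We sort the pulls into one shared list and $M$ private lists. By Markov's inequality, the same estimate applies to every list. This removes the global dimension, the rounding terms from the regret sum, and the case distinction on the transition depth.

- **One elimination lemma.** The server and the clients are analyzed together. The lemma includes the fact that biased global estimates do not remove a local optimum.

- **The transition depth.** We prove the theorem with this depth rounded down, and show that it is false with the depth rounded up.

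## 2 Preliminaries

We work in the model of LSH and write $[M]=\{1,\dots,M\}$.

### 2.1 Problem Setting

Client $m\in[M]$ has an objective $f_m:\mathcal X\to[0,1]$, and the global objective is $\overline f=\frac1M\sum_m f_m$. As in LSH, each objective $f$ attains its maximum $f^*$, and we fix one maximizer of each. In round $t\in[T]$, where $T\ge2$, client $m$ plays a point $x_{m,t}$ and receives a reward in $[0,1]$. Given the past and the other clients' current rewards, this reward has mean $f_m(x_{m,t})$. One exchange between the server and one client counts as a communication round.

### 2.2 Performance Measure

Define the gaps $g_m=f_m^*-f_m$ and $\overline g=\overline f^*-\overline f$. The regret is

$$
R(T)=\sum_{m=1}^M\sum_{t=1}^T g_m(x_{m,t})\le MT .
$$

### 2.3 Hierarchical Partitioning

All parties know a $k$-ary tree of subsets of $\mathcal X$, called nodes. The root $\mathcal X$ has depth $0$, and each node is the disjoint union of its children. Every node $P$ has a fixed point $x_P\in P$. To *pull* $P$ is to play $x_P$, and we abbreviate $f(x_P)$ to $f(P)$.

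### 2.4 Assumptions

Fix $\nu_1>0$ and $\rho\in(0,1)$, and put $\varepsilon_h=\nu_1\rho^h$.

**Assumption 1 (Local Smoothness).** There is a dissimilarity $\ell\ge0$ for which every node of depth $h$ has diameter at most $\varepsilon_h$, and every $g\in\{g_1,\dots,g_M,\overline g\}$ satisfies $g(y)\le g(x)+\max\{g(x),\ell(x,y)\}$ for all $x,y\in\mathcal X$.

We use only the immediate consequence (compare Lemma 3 of Bubeck et al., 2011) that

$$
g(y)\le g(x)+\max\{g(x),\varepsilon_h\}\quad\text{whenever $x,y$ lie in one node of depth $h$.} \tag{2}
$$

In particular, $g\le\varepsilon_h$ on the depth-$h$ node containing the maximizer.

**Assumption 2 (Difference in Optimal Values).** The algorithm is given a number $\Delta\ge0$ with $|\overline f^*-f_m^*|\le\Delta$ for all $m$.

**Remark 2.1.** LSH also assume that each node of depth $h$ contains an $\ell$-ball of radius $\nu_2\rho^h$. We need this only in Remark 3.2. Their near-optimal similarity assumption is cited in their proof but is not a hypothesis of their theorem, and we do not use it.

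## 3 Algorithm and Analysis

**Challenges.** Two features separate `PF-PNE` from single-client elimination. A client must pull nodes chosen by the server, which may be poor for that client. It also compares its own estimates with estimates of $\overline f$, which are biased for $f_m$.

### 3.1 The `PF-PNE` Algorithm

We restate the algorithm of LSH with their choice $\delta=1/M$. Let $c\ge2$, let $c_1\ge1$ be at most polynomial in $M$, and put

$$
L=\log(c_1MT),\qquad \tau_h=\lceil c^2L/\varepsilon_h^2\rceil .
$$

An estimate $\mu$ that averages $n$ rewards has *width* $b=c\sqrt{L/n}$.

We call the server and the clients *agents*. The server's objective is $\overline f$. Each agent starts with the root as its only active node and repeats the following step.

> **Elimination step at depth $h$.** Obtain an estimate $\mu(P)$, of width $b(P)$, for each active node $P$. Let the *leader* $Q$ be an active node with the largest estimate. Remove every unprotected active node $P$ with
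> $$\mu(P)+b(P)+\varepsilon_h<\mu(Q)-b(Q). \tag{3}$$
> Keep the other active nodes. Their children are the active nodes at depth $h+1$.

The algorithm has two stages, and it stops as soon as $T$ rounds have elapsed.

- **First stage.** The server performs the steps $h=0,\dots,H_0$, treating all nodes as unprotected. Every client pulls each active node $\lceil\tau_h/M\rceil$ times and reports its averages. The server averages the reports and broadcasts the nodes it keeps, with their estimates and widths.

- **Second stage.** Each client performs the steps $h=0,1,\dots$ without communication. The nodes kept by the server are *protected*. They are not pulled again, and they retain the server's estimates and widths. The client pulls every other active node until it has $\tau_h$ rewards of its own from that node, and uses their average.

Within a depth, nodes are handled in index order (LSH leave the second-stage order unspecified). By induction on the depth, protected nodes and their children are active for every client that reaches their depth. The transition depth is

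$$
H_0=\lfloor\log_\rho(\Delta/\nu_1)\rfloor,\qquad\text{so that}\qquad h\le H_0\iff \Delta\le\varepsilon_h .
$$

There is no first stage if $\Delta>\nu_1$, and $H_0=\infty$ if $\Delta=0$.

**Remark 3.1.** LSH print $H_0$ both as $\operatorname{argmax}_h(\nu\rho^h\le\Delta)$ and as $-\lceil\log_\rho(\Delta/\nu)\rceil$. The first condition holds for all large $h$, and the second number is negative when $\Delta<\nu$, so a correction is needed. Reversing the inequality in the first, or using base $1/\rho$ in the second, gives the value above. Rounding up instead can cause linear regret (Proposition C.1).

### 3.2 Theoretical Analysis

**Definition 1 (Near-optimality Dimension).** Let $N_m(h)$ be the number of depth-$h$ nodes contained in $\{g_m\le12\varepsilon_h\}$. The local near-optimality dimensions are exponents $d_m\ge0$ such that $N_m(h)\le C\rho^{-hd_m}$ for all $m$ and $h$, where $C$ is a constant. We write $d=d_{\max}=\max_m d_m$.

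**Remark 3.2.** LSH phrase this definition through the $\rho^h$-covering number of $\{g_m\le12\varepsilon_h\}$, and apply it as a bound on the number of nodes. We count nodes directly, in the manner of Grill et al. (2015). If $\ell$ is a doubling metric or a power of a norm on $\mathbb R^D$, the covering bound implies ours with the same exponent, because the centres of the inner balls are $\nu_2\rho^h$-separated. For a general dissimilarity, a reading of this kind is unavoidable. Indeed, take one client whose maximizer $x^*$ is not a centre. Resetting $\ell(\cdot,x^*)$ to $0$ affects neither the assumptions nor the algorithm, but makes every covering number equal to $1$.

**Theorem 3.1.** *Under Assumptions 1 and 2, `PF-PNE` satisfies*

$$
\mathbb E[R(T)]\le K\,M\,T^{\frac{d+1}{d+2}}L^{\frac1{d+2}}+e^{M\Delta^2},
$$

*where $K$ depends only on $k,\nu_1,\rho,c$ and $C$. If $|\overline f^*-f_m^*|\le\Delta/2$ for all $m$, the last term can be replaced by $e^{\Delta^2}$. The number of communication rounds is always at most*

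$$
M\Big(1+\log^+_{1/\rho}\big(\nu_1\min\{1/\Delta,\sqrt{MT}\}\big)\Big),
$$

*where $\log^+=\max\{\log,0\}$.*

The proof is in Appendices A and B.

**Remark 3.3.** Theorem 3.1 gives both conclusions of LSH, with the first term of (1) removed.

- The term $e^{M\Delta^2}$ does not depend on $T$. LSH likewise absorb a term that grows with $M$ but not with $T$, namely their $C_0$.

- For a bound that is uniform in $M$ and $T$, it suffices to give the algorithm twice the known bound on the optimal values. That bound can be taken to be at most $1$, so the additive term is then at most $e^4$. Without some such slack, the uniform version of (1) is false, even with an additive polynomial in $M$ (Proposition C.1).

## 4 Discussions and Conclusions

The regret of `PF-PNE` is controlled by the hardest local objective alone, because every node that the server hands out is near-optimal for at least half of the clients. Thus the theorem says that collaboration does not worsen the single-client rate. The question of when collaboration improves that rate is the subject of Corollary 3.1 of LSH, which needs further assumptions and is not treated here.

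## References

- A. Arabzadeh, J. A. Grant and D. S. Leslie. Federated $\mathcal X$-armed bandit with flexible personalisation. *TMLR*, 2024. arXiv:2409.07251.
- K. Azuma. Weighted sums of certain dependent random variables. *Tôhoku Math. J.* 19, 1967.
- S. Bubeck, R. Munos, G. Stoltz and C. Szepesvári. $\mathcal X$-armed bandits. *JMLR* 12, 2011.
- E. Even-Dar, S. Mannor and Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR* 7, 2006.
- Y. Feng, Z. Huang and T. Wang. Lipschitz bandits with batched feedback. arXiv:2110.09722, 2021.
- J.-B. Grill, M. Valko and R. Munos. Black-box optimization of noisy functions with unknown smoothness. *NeurIPS*, 2015.
- W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA* 58, 1963.
- R. Kleinberg, A. Slivkins and E. Upfal. Multi-armed bandits in metric spaces. *STOC*, 2008.
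- W. Li, Q. Song and J. Honorio. Personalized federated $\mathcal X$-armed bandit. *AISTATS*, PMLR 238:37–45, 2024. arXiv:2310.16323.
- W. Li, Q. Song, J. Honorio and G. Lin. Federated $\mathcal X$-armed bandit. *AAAI*, 2024. arXiv:2205.15268.
- Z. Wang, C. Zhang, M. K. Singh, L. D. Riek and K. Chaudhuri. Multitask bandit learning through heterogeneous feedback aggregation. *AISTATS*, 2021. arXiv:2010.15390.

---

## Appendix A. Notations and Useful Lemmas

### A.1 Notations

- The symbol $\lesssim$ hides factors that depend only on $k,\nu_1,\rho,c$ and $C$. We put $a=15/\rho$.
- An estimate used at depth $h$ averages $n=r\lceil\tau_h/r\rceil$ rewards, where $r=M$ if the server formed it and $r=1$ if a client did. Since $n\ge\tau_h$, its width satisfies $b\le\varepsilon_h$.
- The *error* of an estimate is $|\mu(P)-f(P)|$, where $f$ is the objective of the agent that formed it.

### A.2 Supporting Lemmas

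Our only external tool is the Azuma–Hoeffding inequality (Hoeffding, 1963; Azuma, 1967). If $\xi_1,\dots,\xi_n$ are martingale differences, each confined to an interval of length $1$ determined by the past, then $\mathbb P(|\sum_i\xi_i|>nu)\le2e^{-2nu^2}$ for all $u>0$.

**Lemma A.1 (High Probability Event).** *There is an event $E$ of probability at least $1-4/\sqrt{MT}$ on which every estimate has error at most $b$, and every estimate with $h\le H_0$ and $r\Delta^2\le L$ has error at most $b-\Delta/2$.*

**Proof.** Let $E$ be the event that every error is at most $\frac{\sqrt3}4b$. Fix an agent and $j\in[T]$, and consider the $j$-th distinct node that it samples. This node and the intended sample size $n$ are determined before the first reward from the node is drawn. The successive noises in these rewards, padded with zeros if the estimate is never completed, are martingale differences. So this estimate violates $E$ with probability at most $2e^{-3c^2L/8}\le2(MT)^{-3/2}$. A union bound over the $(M+1)T\le2MT$ choices gives the stated probability.

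Now suppose that $h\le H_0$ and $r\Delta^2\le L$. From $n\le c^2L/\varepsilon_h^2+r$ we get

$$
\frac{\Delta^2}{b^2}=\frac{n\Delta^2}{c^2L}\le\frac{\Delta^2}{\varepsilon_h^2}+\frac{r\Delta^2}{c^2L}\le\frac54 .
$$

Hence $\frac{\sqrt3}4b+\frac\Delta2\le\frac{\sqrt3+\sqrt5}4\,b<b$. $\square$

**Lemma A.2 (Elimination).** *Suppose that $E$ holds, and that either*

1. *$M\Delta^2\le L$, or*
2. *$\Delta^2\le L$ and $|\overline f^*-f_m^*|\le\Delta/2$ for all $m$.*

*Then an agent with objective $f$ never removes the node containing its maximizer, and every unprotected node $P$ that it keeps at depth $h$ satisfies $f^*-f(P)\le7\varepsilon_h$.*

**Proof.** We argue by induction on $h$, first for the server and then for the clients. Let $P^*$ be the active node containing the maximizer, so that $f(P^*)\ge f^*-\varepsilon_h$ by (2). Let $Q$ be the leader.

If $P^*$ is protected, it is kept. If neither $P^*$ nor $Q$ is protected, then

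$$
\mu(P^*)+b(P^*)+\varepsilon_h\ \ge\ f^*\ \ge\ \mu(Q)-b(Q).
$$

If only $Q$ is protected, then $h\le H_0$, and Lemma A.1 gives

$$
\mu(P^*)+b(P^*)+\varepsilon_h\ \ge\ f^*+\Delta/2\ \ge\ \mu(Q)-b(Q).
$$

For the last inequality, note that $\mu(Q)-b(Q)$ is at most $\overline f^*-\Delta/2$ under condition 1, and at most $\overline f^*$ under condition 2. In both displays (3) fails for $P^*$, so $P^*$ is kept.

Next, $\mu(Q)\ge f^*-3\varepsilon_h$. Indeed, if $P^*$ is unprotected, then $\mu(P^*)\ge f^*-2\varepsilon_h$. Otherwise $h\le H_0$, and the node containing the server's maximizer is protected, with estimate at least $\overline f^*-2\varepsilon_h\ge f^*-3\varepsilon_h$. An unprotected node $P$ that is kept violates (3), so

$$
f(P)\ge\mu(P)-\varepsilon_h\ge\mu(Q)-4\varepsilon_h\ge f^*-7\varepsilon_h. \qquad\square
$$

**Lemma A.3 (Cost of a List).** *Let $\phi=\frac1{|S|}\sum_{m\in S}g_m$ for a nonempty set $S\subseteq[M]$. Consider a list of at most $T$ nodes in which every entry $P$ of depth $h$ occurs at most $\tau_h$ times and satisfies $\phi(P)\le a\varepsilon_h$. Then the sum of $\phi$ over the list is $\lesssim T^{\frac{d+1}{d+2}}L^{\frac1{d+2}}$.*

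**Proof.** Let $s$ be the least integer with $2a\rho^s\le1$. Fix $h$ and put $j=\max\{h-s,0\}$. Let $P$ be an entry of depth $h$, and let $A$ be its ancestor at depth $j$.

By Markov's inequality, $g_m(P)\le2a\varepsilon_h$ for at least half of the clients $m\in S$. For each of them, (2) gives $g_m\le2\varepsilon_j$ on all of $A$. This is because $2a\varepsilon_h\le\varepsilon_j$ if $j>0$, while $A$ contains the maximizer if $j=0$.

Thus $A$ is counted in $N_m(j)$ for at least half of the $m\in S$. The number of such ancestors is therefore at most $\frac2{|S|}\sum_{m\in S}N_m(j)\le2C\rho^{-hd}$, and the list contains at most $2Ck^s\rho^{-hd}$ distinct nodes of depth $h$.

For any $u>0$, each entry with $\rho^h\le u$ contributes at most $a\nu_1u$. Since $\tau_h\lesssim L\rho^{-2h}$, the whole sum is

$$
\lesssim\ Tu+\sum_{h:\,\rho^h>u}\rho^{-hd}\cdot L\rho^{-2h}\cdot\rho^h\ \lesssim\ Tu+Lu^{-(d+1)} .
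$$

Take $u=(L/T)^{1/(d+2)}$. $\square$

## Appendix B. Main Proofs

**Proof of Theorem 3.1.** We always have $R(T)\le MT\le e^L$. So the first regret bound is trivial if $L<M\Delta^2$, and the second is trivial if $L<\Delta^2$. We may therefore assume condition 1 or 2 of Lemma A.2. The complement of $E$ contributes at most $4\sqrt{MT}$ to the expected regret, which is within the claimed bound. From now on, suppose that $E$ holds.

Call a node *shared* if it is the root or a child of a node kept by the server, and *private* otherwise. Each client pulls each node of depth $h$ at most $\tau_h$ times over the two stages together.

*Private pulls.* If client $m$ pulls a private node $P$ of depth $h$, then the parent of $P$ is unprotected and was kept by that client. Lemma A.2 and (2) give $g_m(P)\le14\varepsilon_{h-1}\le a\varepsilon_h$. So Lemma A.3, with $S=\{m\}$, applies to the list $\Lambda_m$ of this client's private pulls.

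*Shared pulls.* All clients follow the same schedule on shared nodes. They make the first-stage pulls, and then bring each unprotected shared node up to $\tau_h$ pulls, in order of depth and index. Private pulls only delay this schedule. Hence every client's list of shared pulls is an initial segment of the longest such list, which we call $\Lambda$.

Put $G=\frac1M\sum_m g_m$. Assumption 2 gives $G\le\Delta+\overline g$. At the root, $G\le\varepsilon_0$ by (2). A shared node $P$ of depth $h\ge1$ has a parent that the server kept at depth $h-1\le H_0$. So Lemma A.2 and (2) give

$$
G(P)\le\Delta+14\varepsilon_{h-1}\le15\varepsilon_{h-1}=a\varepsilon_h .
$$

Thus Lemma A.3, with $S=[M]$, applies to $\Lambda$. Since gaps are nonnegative,

$$
R(T)\ \le\ M\sum_{P\in\Lambda}G(P)+\sum_{m=1}^M\sum_{P\in\Lambda_m}g_m(P)\ \lesssim\ M\,T^{\frac{d+1}{d+2}}L^{\frac1{d+2}} .
$$

*Communication.* Each completed server step uses $M$ rounds, and there is no other communication. On any run, completing the step at depth $h$ requires $\varepsilon_h\ge\Delta$ and $MT\ge\tau_h\ge\varepsilon_h^{-2}$. Hence $\rho^{-h}\le\nu_1\min\{1/\Delta,\sqrt{MT}\}$, which gives the stated count. $\square$

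## Appendix C. The Transition Depth

This appendix justifies Remarks 3.1 and 3.3. It is not used in the proof of Theorem 3.1.

**Proposition C.1.** *There are instances satisfying Assumptions 1 and 2 and the inner-ball condition, with all near-optimality dimensions zero, for which the following hold.*

*(a) If $H_0$ is rounded up, then $R(T)\ge T/100$, with three clients and no noise.*

*(b) If $H_0$ is rounded either way and $M=3\lceil\log^4T\rceil$, then $\mathbb E[R(T)]=\Omega(MT)$ as $T\to\infty$.*

**Proof.** Let $\mathcal X=[0,1]$, $\ell(x,y)=|x-y|$, $k=10$ and $\rho=0.1$. The nodes of depth $h$ are $[0,\rho^h],(\rho^h,2\rho^h],\dots$, and each is represented by its right endpoint. One third of the clients, called *low*, have objective $\max\{0.6-x,\,0.5\}$. The others have objective $0.8x$.

The local optimal values are $0.6$ and $0.8$, and $\overline f^*=\overline f(1)=0.7$, so we take $\Delta=0.1$. All objectives are $1$-Lipschitz. Every gap is at least one tenth of the distance to the maximizer, so all dimensions are zero. Also, $\overline f\le0.22$ on $[0,0.1]$.

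(a) Take $M=3$, $\nu_1=2$ and no noise. Rounding up gives $H_0=2$, and $\varepsilon_2=0.02$. At depth $2$ the server keeps $(0.99,1]$, whose estimate is $0.7$. It does not keep $P=[0,0.01]$, because $0.22+3\varepsilon_2<0.7$. The low client does not keep $P$ either, because $0.59+3\varepsilon_2<0.7$. This client never plays a point below $0.01$, so it loses at least $0.01$ in every round.

(b) Take $\nu_1=1$, so that $\varepsilon_1=\Delta$ and both roundings give $H_0=1$. Give the low clients independent noises $\pm0.1$ with equal probabilities, and give the others no noise. The server's width at depth $1$ is $b'\le c\sqrt{L/M}=o(1/\tau_1)$.

For large $T$, on $E$, the server removes $P=[0,0.1]$. A low client's own estimates at depth $1$ are at most $0.6$. Its leader $Q$ is therefore protected, and $\mu(Q)-b(Q)\ge0.7-2b'$. A sum of $\tau_1$ random signs is negative with probability at least $1/4$. In that case $\mu(P)\le0.5-0.1/\tau_1$, and so

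$$
\mu(P)+b(P)+\varepsilon_1\le0.7-0.1/\tau_1<0.7-2b' .
$$

Thus each low client removes $P$ with probability at least $1/4-o(1)$, and then loses $0.1$ in every round. This gives $\mathbb E[R(T)]\ge(\frac1{120}-o(1))MT$. $\square$
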